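\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\osc}{osc}

\newtheorem{teor}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\title{Sharp estimates with optimal remainders for fundamental frequencies generated by asymmetric seminorms in all dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule\vspace{0.2cm}
\noindent{\bf Abstract}

We prove sharp lower and upper estimates, with remainder terms, for the least energy level of the $p$-Laplace operator generated by an asymmetric seminorm in $\R^n$. The lower remainder is a power $2-1/p$ of the distance to the rank-one anisotropies, with a constant independent of the domain and of the dimension. The upper remainder is a power $(n+1)/2$ of the distance to the Euclidean norm. Both exponents are optimal. As a consequence, all extremal anisotropies are found on every bounded domain, without boundary regularity.

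\vspace{0.4cm}\hrule

\section{Overview and main statements}\label{sec1}

The Faber-Krahn inequality bounds the first eigenvalue of a fixed operator as the domain varies. One may instead fix the domain $\Omega\subset\R^n$ and let the operator ${\cal L}$ run through a family in which each member has a size ${\cal M}({\cal L})$. This leads to three questions, the first two of which were posed in \cite{HM1,HM2,HHM}:
\begin{itemize}
\item[(I)] What are the best constants in
\begin{equation}\label{SSE}
\Lambda^{\min}(\Omega)\,{\cal M}({\cal L})\le\lambda_1({\cal L})\le\Lambda^{\max}(\Omega)\,{\cal M}({\cal L})\,?
\end{equation}
\item[(II)] Which operators give equality?
\item[(III)] If an operator almost gives equality, how close is it to an operator of extremal form?
\end{itemize}

For $p$-Laplace type operators in the plane, Horta and Montenegro treated (I) and (II) for quadratic forms \cite{HM1} and for seminorms \cite{HM2}. Haddad, Horta and Montenegro \cite{HHM} passed to asymmetric seminorms for $n\le2$. In the plane they computed both constants, exhibited lower extremizers, and proved rigidity of the upper estimate when $\partial\Omega$ satisfies the Wiener condition. For symmetric seminorms the constants are also known in $\R^n$; see Buttazzo and Horta \cite[Theorems 2.8 and 2.9]{BH}, where they are recalled for $p=2$. The description of the extremizers given there assumes a Lipschitz boundary for the lower estimate and the Wiener condition for the upper one.

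Much less is available on (III). The quantitative estimates of \cite{HM1} compare the lower constants of two ellipticity classes of planar quadratic forms. A result in a similar spirit to ours, on the Neumann problem in convex domains, is the remainder added to the Payne-Weinberger inequality by Amato, Bucur and Fragal\`a \cite{ABF}. Here we answer (I), (II) and (III) for asymmetric seminorms in every dimension $n\ge2$. To our knowledge, the remainders are new even for symmetric norms with $n=p=2$.

Fix $p>1$ and let $p'=p/(p-1)$. As in \cite{HHM}, let $\mathscr H$ be the set of non-negative, convex and positively $1$-homogeneous functions on $\R^n$. For $H\in\mathscr H$ and a non-empty open set $\Omega$, put
\[
\lambda_p^H(\Omega):=\inf\left\{\int_\Omega H^p(\nabla u)\,dx:\ u\in C_c^\infty(\Omega),\ \|u\|_p=1\right\}.
\]
This is the least energy level of $-\Delta_p^Hu=-{\rm div}(H^{p-1}(\nabla u)\nabla H(\nabla u))$, and it plays the role of $\lambda_1$ in \eqref{SSE}. The size of the operator is $\|H\|^p$, where $\|\cdot\|$ is the maximum norm on $\s^{n-1}$. For the Euclidean norm the level is written $\lambda_{1,p}(\Omega)$, and we set
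\[
\lambda_*:=\lambda_{1,p}(0,2).
\]

For $e\in\s^{n-1}$, let $L_e(\Omega)$ be the supremum of the lengths of the segments in $\Omega$ parallel to $e$, and let $L(\Omega):=\sup_eL_e(\Omega)$. Denote by $\mathscr H_1$ the set of rank-one anisotropies
\[
H^e_{a,b}(\xi):=H_{a,b}(\xi\cdot e),\qquad H_{a,b}(t):=at^++bt^-,\qquad a,b\ge0,\ e\in\s^{n-1}.
\]
To $H\in\mathscr H\setminus\{0\}$ we attach the numbers
\[
[H]:=\max\{a+b:\ H^e_{a,b}\le H\text{ for some }e\},
\]
\[
\omega(H):=\frac{1}{[H]}\min_{G\in\mathscr H_1}\|H-G\|,\qquad
\omega_+(H):=\min_{e\in\s^{n-1}}\left\|\frac{H}{\|H\|}-H^e_{1,0}\right\|.
\]
Each $H$ is the support function of a compact convex set $K_H\ni0$, and $[H]$ is the length of the longest chord of $K_H$ through the origin. Hence $\|H\|\le[H]\le2\|H\|$, and $[H]=2\|H\|$ when $H$ is even.

Our main result is the following lower estimate.

\begin{teor}\label{TA}
For every $p>1$ there is $c_p>0$, depending only on $p$, with the following property. For any $n\ge2$, any non-empty open set $\Omega\subset\R^n$ with $L(\Omega)<\infty$ and any $H\in\mathscr H\setminus\{0\}$:
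\begin{itemize}
\item[(i)] $\displaystyle\lambda_p^H(\Omega)\ge\lambda_*\frac{[H]^p}{L(\Omega)^p}\left(1+c_p\,\omega(H)^{2-\frac1p}\right)$;
\item[(ii)] $\displaystyle\lambda_p^H(\Omega)\ge\lambda_*\frac{\|H\|^p}{L(\Omega)^p}\left(1+c_p\,\omega_+(H)^{2-\frac1p}\right)$;
\item[(iii)] $\displaystyle\lambda_p^H(\Omega)\ge\lambda_*\frac{[H]^p}{(\diam\Omega)^p}\left(1+c_p\,\omega(H)^{\frac{4p-2}{2p+1}}\right)$ if $\Omega$ is bounded.
\end{itemize}
\end{teor}

The lower estimate of \cite[Theorem 1.6]{HHM} is (ii) for $n=2$ with the remainder deleted. The leading term in (i) exceeds it by a factor of up to $2^p$, and contains the sharp estimate for symmetric seminorms as well. For convex sets $L(\Omega)=\diam\Omega$, so (iii) is (i) with a smaller, hence better, exponent. The next theorem shows that convex and general domains do have different exponents.

\begin{teor}\label{TB}
Let $n\ge2$ and let $B_{1/2}\subset\R^n$ be a ball of diameter $1$. There is a bounded domain $\Omega_0\subset\R^n$ with $L(\Omega_0)=1$ such that the following holds for all $p>1$ and $a\ge b\ge0$ with $a+b=1$. For small $\eps>0$, the anisotropy
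\[
H_\eps(\xi)=\frac{a-b}{2}\,\xi_2+\max\left\{\frac{|\xi_2|}{2},\,\eps|\xi_1|\right\}
\]
satisfies $[H_\eps]=1$, $\eps/2\le\omega(H_\eps)\le\eps$ and
\[
\lambda_p^{H_\eps}(\Omega_0)\le\lambda_*+C_p\,\eps^{2-\frac1p},\qquad
\lambda_p^{H_\eps}(B_{1/2})\le\lambda_*+C_p\,\eps^{\frac{4p-2}{2p+1}}.
\]
Consequently, no exponent of a remainder in Theorem \ref{TA} can be lowered, even if the constant is allowed to depend on $n$ and $\Omega$.
\end{teor}

Taking $a=b$, we see that (i) and (iii) remain optimal among symmetric seminorms. We turn to the upper estimate.

\begin{teor}\label{TC}
Let $n\ge2$, let $p>1$ and let $\Omega\subset\R^n$ be any bounded domain. Set $\nu=p+n(p-1)$ and
\[
A(\Omega)=\frac{(p-1)\,n^n}{\nu\,\lambda_{1,p}(\Omega)^n\,(\diam\Omega)^\nu\,|\Omega|}.
\]
Then every $H\in\mathscr H$ with $\|H\|=1$ satisfies
\[
\lambda_{1,p}(\Omega)-\lambda_p^H(\Omega)\ \ge\ A(\Omega)\int_{\s^{n-1}}(1-H^p)\,d{\cal H}^{n-1}\ \ge\ c_nA(\Omega)\,\big\|H-|\cdot|\big\|^{\frac{n+1}{2}},
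\]
where $c_n>0$ depends only on $n$. The exponent $(n+1)/2$ cannot be lowered when $\Omega$ is a ball.
\end{teor}

The answers to (I) and (II) follow.

\begin{cor}\label{CD}
Let $n\ge2$, let $p>1$ and let $\Omega\subset\R^n$ be any bounded domain. Then
\[
\Lambda^{\min}(\Omega)=\lambda_*L(\Omega)^{-p}\quad\text{and}\quad\Lambda^{\max}(\Omega)=\lambda_{1,p}(\Omega).
\]
The lower extremizers are exactly the positive multiples of $(\xi\cdot e)^+$ with $L_e(\Omega)=L(\Omega)$. The upper extremizers are exactly the positive multiples of $|\xi|$. The constants do not change if, as in \cite{HHM}, one admits only those $H$ for which $\lambda_p^H(\Omega)$ is an eigenvalue of $-\Delta_p^H$.
\end{cor}

The leading terms in Theorem \ref{TA} come from slicing along parallel lines, as in \cite{HM2,HHM}. The remainder requires comparing different lines, and $\Omega$ has no regularity that would help with this. We show that an almost extremal function is positive on most of a long and nearly flat strip. Such a strip contains a tilted segment longer than $L(\Omega)$, which is impossible.

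The paper is arranged as follows.
\begin{description}
\item[Section \ref{sec2}:] The deficit in the one-dimensional asymmetric Poincar\'e inequality is shown to control the profile of a function.
\item[Section \ref{sec3}:] The strip and the tilted segment are constructed in the plane.
\item[Section \ref{sec4}:] Theorem \ref{TA} is deduced by slicing along planes.
\item[Section \ref{sec5}:] The domain $\Omega_0$ is built and Theorem \ref{TB} is proved.
\item[Section \ref{sec6}:] Theorem \ref{TC} and Corollary \ref{CD} are proved.
\end{description}
In Sections \ref{sec2} to \ref{sec5}, the letters $c$ and $C$, with or without indices, denote positive constants depending only on $p$.

\section{A quantitative asymmetric Poincar\'e inequality for $n=1$}\label{sec2}

In this section and the next, $a\ge b\ge0$ and $a+b=1$, so $a\ge1/2$. By \cite[Theorem 1.1]{HHM}, the least energy level of $H_{a,b}$ on $(0,1)$ is $\lambda_*$. We refine this by the classical device of calibrating with a first integral (cf.\ \cite[Chapter VII]{HLP}).

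Let $S$ be the restriction to $[0,1]$ of the principal eigenfunction of the $p$-Laplace operator on $(0,2)$, with $S(1)=1$. It is increasing and satisfies
\[
(p-1)(S')^p+\lambda_*S^p=\lambda_*,\qquad\int_0^1(S')^p=\lambda_*\int_0^1S^p.
\]
For $0\le\delta<1$ and $0\le t\le1$, define $\theta_\delta(t)\ge0$ by $(p-1)\theta_\delta(t)^p=\lambda_*(1-\delta-t^p)^+$, and write $\theta=\theta_0$. The substitution $t=S(y)$ gives $p\int_0^1\theta^{p-1}=p\int_0^1(S')^p=\lambda_*$. By scaling,
\begin{equation}\label{theta}
p\int_0^1\theta_\delta(t)^{p-1}\,dt=\lambda_*(1-\delta).
\end{equation}
We also use the tent function $T(y):=(\min\{y,1-y\})^+$, $y\in\R$.

\begin{lema}\label{L1}
Let $w:[0,1]\to[0,1]$ be Lipschitz with $w(0)=w(1)=0$ and $\max w=1$. Let $h\in L^p(0,1)$ satisfy $h\ge H_{a,b}(w')$, and put $D=\int_0^1(h^p-\lambda_*w^p)$. Then:
\begin{itemize}
\item[(i)] $\int_0^1\big((h-2\theta(w))^+\big)^p\le CD$, and in particular $D\ge0$;
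\item[(ii)] $w(y)\ge c\,T(y)-CD$ for every $y\in[0,1]$;
\item[(iii)] if $0<s\le1/8$ and $Y=[a-4s,a-s]$, then
\[
\max_Y(1-w)+\int_Yh\le C\left(s^{p'}+\frac Ds\right).
\]
\end{itemize}
\end{lema}

\begin{proof}
Choose $y_*$ with $w(y_*)=1$. Let $k=aw'$ on $(0,y_*)$ and $k=-bw'$ on $(y_*,1)$, so that $h\ge k$. Set
\[
\rho=h^p+\lambda_*(1-w^p)-p\,\theta(w)^{p-1}k.
\]
By \eqref{theta} and $a+b=1$, we have $\int_0^1\rho=D$. Moreover,
\[
\rho\ge h^p+(p-1)\theta(w)^p-p\,\theta(w)^{p-1}h.
\]
The right-hand side is non-negative, and it is at least $ch^p$ where $h\ge2\theta(w)$. This proves (i).

In (ii) we may assume $w(y)\le1/4$. Let $Z=(0,y)$ if $y<y_*$ and $Z=(y,1)$ otherwise. Since $\int_Z\rho\le D$,
\[
\int_Z\big(h^p+\lambda_*(1-w^p)\big)\le D+Cw(y).
\]
If $w\le1/2$ on $Z$, the left-hand side is at least $c|Z|$. If not, $w$ both rises and falls by $1/4$ on $Z$, so $\int_Zh\ge1/4$ and the left-hand side is at least $4^{-p}$. As $T(y)\le|Z|\le1$, (ii) follows.

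For (iii), let $\delta=s^{p'}+D/(\lambda_*s)$. We claim that $1-w(y_0)^p\le\delta$ for some $y_0\in[a-s,a+s]\cap[0,1]$. Otherwise $\delta<1$, and this interval lies in a component $Z$ of $\{1-w^p>\delta\}$. Note that $y_*\notin Z$. On $Z$, Young's inequality gives $h^p\ge p\,\theta_\delta(w)^{p-1}k-\lambda_*(1-\delta-w^p)$, whence
\[
D\ge\int_Z\rho\ge\lambda_*\delta|Z|-p\int_Z\big(\theta(w)^{p-1}-\theta_\delta(w)^{p-1}\big)k.
\]
If $0\in Z$, then $|Z|\ge a+s$, and the subtracted term is at most $a\lambda_*\delta$ by \eqref{theta}. If $1\in Z$, then $|Z|\ge b+s$, and that term is at most $b\lambda_*\delta$. In the remaining case $|Z|\ge s$, and that term vanishes because $w$ has equal values at the ends of $Z$. In all cases $D\ge\lambda_*\delta s>D$, which proves the claim.

Now let $Y'=[a-4s,y_0]\supset Y$ and $A=\max_{Y'}(1-w)$. On $Y'$ we have $\theta(w)\le CA^{1/p}$. By (i) and the H\"older and Young inequalities,
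\[
\int_{Y'}h\le Cs\left(A^{1/p}+(D/s)^{1/p}\right)\le\frac A4+C\delta.
\]
Since $w'\le2h$, we also have $A\le\delta+2\int_{Y'}h$. These two inequalities give (iii).
\end{proof}

\section{Almost extremal functions for $n=2$}\label{sec3}

Fix $m\in[-1,1]$ and consider the support function of a triangle,
\[
G(\xi)=\max\{a\xi_2,\,-b\xi_2,\,\xi_1+m\xi_2\}.
\]
Given $v\in C_c^\infty(\R^2)$, let $u=v^+$, ${\cal O}=\{v>0\}$ and $h=G(\nabla v)\chi_{\cal O}$. Points are written $(x,y)$. The \emph{height} of a segment is the length of its projection on the $y$-axis. A \emph{chord over $x$} is a component of ${\cal O}\cap(\{x\}\times\R)$, which we identify with an interval of ordinates. Almost everywhere on each line with direction $(0,1)$, respectively $(1,m)$, the derivative of $u$ along the line satisfies
\begin{equation}\label{dir}
u_y\le2h,\qquad\text{respectively}\qquad u_x+mu_y\le h.
\end{equation}

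\begin{propo}\label{P1}
There is $\kappa>0$, depending only on $p$, with the following property. Let $R\ge1$ and $0<\eta\le\kappa R^{1-2p}$. Assume that ${\cal O}\ne\emptyset$, that every segment in ${\cal O}$ has height at most $1$, and that
\begin{equation}\label{almost}
\iint h^p\le(\lambda_*+\eta)\iint u^p.
\end{equation}
Then:
\begin{itemize}
\item[(i)] ${\cal O}$ contains a segment with direction $(R,1)$ and height at least $1-CR\eta$;
\item[(ii)] there are two chords of length at least $1-C\eta$ whose abscissae differ by at least $R$;
\item[(iii)] if $b=0$, then $m\ge-C\eta$.
\end{itemize}
\end{propo}

\begin{proof}
Put $\mu=R\eta$, so that $\mu\le\kappa R^{2-2p}\le\kappa$. No constant $c$ or $C$ below depends on $\kappa$, which will be decreased finitely many times.

The \emph{amplitude} and the \emph{deficit} of a chord $J$ are
\[
M(J)=\max_Ju,\qquad D(J)=\int_J(h^p-\lambda_*u^p)\,dy.
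\]
Since $|J|\le1$, Lemma \ref{L1} applies to $u/M(J)$ and $h/M(J)$, after moving the lower end of $J$ to $0$ and extending by zero. There $D=D(J)/M(J)^p$, and so $D(J)\ge0$. The ends of the chord through a point are semicontinuous functions of the point, so the sums over chords used below are measurable in $x$.

\medskip
\noindent\textbf{First step: localization.} Call $J$ \emph{good} if $D(J)\le M(J)^p$. Tile the plane by half-open rectangles $Q$ of width $10R$ and height $10$. Let $M_Q$ be the supremum of the amplitudes of the good chords meeting $Q$, or $0$ if there is none. Let $D_Q$ be the integral in $x$ of the sum of the deficits of all chords over $x$ meeting $Q$.

A chord which is not good satisfies $\int_Ju^p\le D(J)$, and every chord meets at most two tiles. Hence \eqref{almost} gives
\[
(1-\eta)\iint u^p\le100R\sum_QM_Q^p,\qquad\sum_QD_Q\le2\eta\iint u^p\le C\mu\sum_QM_Q^p.
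\]
Write $Q'\sim Q$ for the nine tiles equal or adjacent to $Q$. By summing over $Q$, we see that some tile with $M_Q>0$ satisfies
\[
\sum_{Q'\sim Q}\left(M_{Q'}^p+\frac{D_{Q'}}{\mu}\right)\le CM_Q^p.
\]
Choose a good chord $J_*$ meeting this tile with $M(J_*)\ge M_Q/2$. After multiplying $v$ by a constant and translating, $M(J_*)=1$ and the lower end of $J_*$ is the origin. The nine tiles cover ${\cal B}=[-10R,0]\times[-9,9]$.

For $x\in[-10R,0]$, let $d(x)$ be $\eta$ plus the sum of the deficits of the chords over $x$ meeting ${\cal B}$. Then $\int_{-10R}^0d\le C\mu$. A good chord meeting ${\cal B}$ has amplitude at most $C$. Any other chord satisfies $M(J)^p\le D(J)$ and $\int_Jh^p\le CD(J)$. Using Lemma \ref{L1}(i) on the good chords, we find $C_1$ such that $g=(h-C_1)^+$ satisfies
\begin{equation}\label{upper}
\int_{-9}^9g(x,y)\,dy\le Cd(x),\qquad\text{and also}\qquad\max_{|y|\le9}u(x,y)\le C(1+d(x)).
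\end{equation}

We record a comparison between nearby vertical lines. Let $-10R\le x'\le x\le0$ with $\Delta=x-x'\le1$, let $|y'|\le7$ and let $0<\sigma\le1$. Then for some $\tau\in[0,\sigma]$,
\begin{equation}\label{comp}
u(x,y'+m\Delta+\tau)\le u(x',y')+C\left(\sigma+\Delta+d(x')+\frac1\sigma\int_{x'}^xd\right).
\end{equation}
Indeed, move up from $(x',y')$ by $\tau$, and then along $(1,m)$ until the abscissa is $x$. By \eqref{dir} and \eqref{upper}, $u$ increases by at most
\[
C\big(\sigma+\Delta+d(x')\big)+\int_0^\Delta g(x'+t,y'+\tau+mt)\,dt.
\]
Averaging over $\tau\in[0,\sigma]$ gives \eqref{comp}.

\medskip
\noindent\textbf{Second step: a Lipschitz strip.} Starting at $0$ and moving left, choose consecutive intervals $I_0,I_1,\dots$, until $[-9R,0]$ is covered, whose lengths $\ell_k$ satisfy
\[
\ell_k^2=\int_{I_k}d,\qquad\eta\le\ell_k\le C\sqrt\mu.
\]
This is possible by the intermediate value theorem, since $d\ge\eta$ and $\int d\le C\mu$. In the middle third of $I_k$ pick $x_k$ with $d(x_k)\le3\ell_k$. With $\sigma_k=\ell_k+\ell_{k+1}$, we have
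\begin{equation}\label{nodes}
\frac{\sigma_k}{3}\le x_k-x_{k+1}\le\sigma_k,\qquad\int_{x_{k+1}}^{x_k}d\le\sigma_k^2,\qquad\sum_k\sigma_k^2\le C\mu.
\end{equation}
We shall select chords $J_k$ over $x_k$, with lower ends $\gamma_k$ and amplitudes $M_k$.

Since $\int_{J_*}h^p\le1+\lambda_*$ and $u_y\le2h$, we have $u(0,\cdot)\ge1/2$ on a subinterval of $J_*$ of length $c$ ending at a maximum point. Let $y'$ be its midpoint. For small $\kappa$, \eqref{comp} with $x=0$, $x'=x_0$ and $\sigma=\ell_0$ gives $u(x_0,y')\ge1/4$. Let $J_0$ be the chord through $(x_0,y')$. Then $M_0\ge1/4$ and $|\gamma_0|\le1$.

Suppose that $J_k$ has been chosen and that
\begin{equation}\label{stop}
M_k\ge\frac18,\qquad|\gamma_k|\le2,\qquad x_k>-8R.
\end{equation}
By Lemma \ref{L1}(ii), $u(x_k,y)\ge c_1T(y-\gamma_k)-C\ell_k$ for all $y$. Applying \eqref{comp} with $\sigma=\sigma_k$, we obtain
\begin{equation}\label{tentk}
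u(x,y)\ge c_1T(y-\gamma_k)-C\big(\sigma_k+d(x)\big),\qquad x_{k+1}\le x\le x_k,\ y\in\R.
\end{equation}
(The inequality is trivial where $T$ vanishes.) In particular $u(x_{k+1},\cdot)>0$ on $(\gamma_k+C\sigma_k,\gamma_k+1-C\sigma_k)$. Let $J_{k+1}$ be the chord containing this interval. Its length is at most $1$, so $|\gamma_{k+1}-\gamma_k|\le C\sigma_k$.

Let $N\ge1$ be the first index for which \eqref{stop} fails. Put $X=[x_N,x_0]$, and let $\gamma:X\to[-3,3]$ be the piecewise affine function with $\gamma(x_k)=\gamma_k$. By \eqref{nodes}, $\gamma$ is $C_2$-Lipschitz. Define $E=d+\sigma_k$ on $[x_{k+1},x_k]$, with either choice at a common endpoint. Then $E(x_k)\le C\sqrt\mu$, and \eqref{nodes} and \eqref{tentk} give
\begin{equation}\label{tent}
u(x,y)\ge c_1T(y-\gamma(x))-CE(x)\quad\text{on }X\times\R,\qquad\int_XE\le C\mu.
\end{equation}
When $E(x)\le c$, we call the chord through $(x,\gamma(x)+1/2)$ the \emph{main chord} over $x$. By \eqref{upper} and \eqref{tent}, its amplitude lies in $[c,C]$, and its ends are within $CE(x)$ of $\gamma(x)$ and $\gamma(x)+1$. The main chord over $x_k$ is $J_k$. (For $k=0$, note that $|J_0|>1/2$ by Lemma \ref{L1}(ii).)

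The next two steps show that the first two conditions in \eqref{stop} still hold for $k=N$.

\medskip
\noindent\textbf{Third step: the amplitude persists.} Let $s=\kappa^{1/4}R^{1-p}$, so that $\mu/s^2\le\kappa^{1/2}$. Put $Y(x)=\gamma(x)+[a-3s,a-2s]$. If $E(x)\le c_2s$ with $c_2$ small, the ends of the main chord are at distance less than $s$ from $\gamma(x)$ and $\gamma(x)+1$. The chord then contains $Y(x)$. If $M$ is its amplitude, Lemma \ref{L1}(iii) gives
\begin{equation}\label{layer}
\max_{Y(x)}|M-u(x,\cdot)|+\int_{Y(x)}h\,dy\le C\left(s^{p'}+\frac{E(x)}{s}\right).
\end{equation}
If $E(x)>c_2s$, then \eqref{layer} holds with $M=0$, by \eqref{upper}.

Take a smooth $\zeta\ge0$ supported in $[a-3s,a-2s]$ with $\int\zeta=1$, $\zeta\le C/s$ and $|\zeta'|\le C/s^2$. The function $U(x)=\int\zeta(y-\gamma(x))u(x,y)\,dy$ is Lipschitz. Since $\int\zeta'=0$, \eqref{dir} and \eqref{layer} give, for almost every $x\in X$,
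\begin{align*}
U'(x)&=\int\zeta(y-\gamma(x))(u_x+mu_y)\,dy+(m-\gamma'(x))\int\zeta'(y-\gamma(x))\,u\,dy\\
&\le\frac Cs\left(\int_{Y(x)}h\,dy+\osc_{Y(x)}u(x,\cdot)\right)\le C\left(s^{\frac1{p-1}}+\frac{E(x)}{s^2}\right).
\end{align*}
At $x_0$ and $x_N$ we have $E\le C\sqrt\mu\le c_2s$, so \eqref{layer} compares $U$ with $M_0$ and $M_N$. Therefore
\[
M_0-M_N\le C\left(Rs^{\frac1{p-1}}+\frac{\mu}{s^2}+s^{p'}+\frac{\sqrt\mu}{s}\right)\le C\left(\kappa^{\frac1{4(p-1)}}+\kappa^{\frac14}\right).
\]
For small $\kappa$ this yields $M_N\ge1/8$.

\medskip
\noindent\textbf{Fourth step: the strip is flat.} Let $r=1/(20(1+C_2))$, and let $X_j=[x_N+jr,x_0-jr]$, which may be empty.

\smallskip
\noindent\emph{Claim.} Let $\beta:X_j\to[-3,3]$ be $C_2$-Lipschitz with $\int_{X_j}|\beta-\gamma|\le C\mu$. For each $\tau\in\R$ there is $F_\tau\ge0$ with $\int_\R F_\tau\le C(1+|\tau|)\mu$ such that
\begin{equation}\label{visible}
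x\in X_{j+1}\ \text{ and }\ T(y-\beta(x))>F_\tau(x-\tau y)\quad\Longrightarrow\quad(x,y)\in{\cal O}.
\end{equation}

To prove it, consider the compactly supported Lipschitz functions
\[
\psi(x,y)=\frac{c_1}{2}\min\left\{1,\frac{\dist(x,\R\setminus X_j)}{r}\right\}T(y-\beta(x)),\qquad f=(\psi-u)^+,
\]
where $\psi=0$ for $x\notin X_j$. Where $f>0$, \eqref{tent} gives $0<T(y-\beta)\le C(E+|\beta-\gamma|)$. Hence $|\{f>0\}|\le C\mu$. If $\partial$ is the derivative along $(0,1)$ or along $(1,m)$, then $\iint\partial f=0$. So \eqref{dir} and \eqref{upper} give
\[
\iint|\partial f|=2\iint(\partial f)^-\le C\iint_{\{f>0\}}(1+g)\le C\mu.
\]
Thus $\iint|\nabla f|\le C\mu$. Set $F_\tau(z)=(2/c_1)\max_yf(z+\tau y,y)$. Then $\int F_\tau\le C\iint|\tau f_x+f_y|\le C(1+|\tau|)\mu$. The hypothesis of \eqref{visible} gives $\psi>f$ at $(x,y)$, so $u(x,y)>0$. The claim is proved.

\smallskip
Apply the claim with $j=0$, $\beta=\gamma$ and $|\tau|\le r$. Fix $x\in X_3$ and put $\sigma=F_\tau(x-\tau\gamma(x))$. For $t\in[0,2]$, the point $(x+\tau t,\gamma(x)+t)$ lies in ${\cal O}$ whenever
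\[
\sigma<q(t)<1-\sigma,\qquad\text{where }q(t)=t+\gamma(x)-\gamma(x+\tau t).
\]
Here $q(0)=0$ and $1/2\le q'\le2$. Suppose that $q(1)<1-5\sigma$. Then $\sigma<1/5$, $q(1+2\sigma)<1-\sigma$, and $q(t)>\sigma$ for $t>2\sigma$. So ${\cal O}$ would contain a segment of height greater than $1$. It follows that
\[
\gamma(x+\tau)-\gamma(x)=1-q(1)\le5F_\tau(x-\tau\gamma(x)).
\]
The map $x\mapsto x-\tau\gamma(x)$ has derivative at least $1/2$. Integrating, and using both $\tau$ and $-\tau$, we get
\[
\int_{X_4}|\gamma(x+\tau)-\gamma(x)|\,dx\le C\mu,\qquad|\tau|\le r.
\]
From now on, let $\beta(x)=\frac1r\int_0^r\gamma(x+\tau)\,d\tau$ on $X_4$. This function is $C_2$-Lipschitz, $|\beta-\gamma|\le C_2r$, and
\begin{equation}\label{flat}
\int_{X_4}\big(|\beta-\gamma|+|\beta'|\big)\le C\mu.
\end{equation}
Whether or not $X_4$ is empty, we conclude that $|\gamma_N-\gamma_0|\le10C_2r+C\mu\le1$. So $|\gamma_N|\le2$.

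\medskip
\noindent\textbf{Final step.} The condition in \eqref{stop} that fails at $N$ must be the third one. Thus $x_N\le-8R$ and $[-7R,-R]\subset X_5$. By \eqref{flat}, there is a number $\beta_0$ with $|\beta-\beta_0|\le C\mu$ on $X_4$.

For (i), use the claim with $j=4$ and $\tau=R$. There is $x\in[-7R,-6R]$ with $F_R(x-R\beta_0)\le C\mu$. By \eqref{visible}, the points $(x+Rt,\beta_0+t)$ with $C\mu<t<1-C\mu$ belong to ${\cal O}$.

For (ii), each of $[-7R,-6R]$ and $[-2R,-R]$ contains a point where $E\le C\mu/R=C\eta$. Take the main chords over these points.

For (iii), we have $a=1$, and we may take $R=1$, so that $\mu=\eta$. Let $\Delta_0\in(0,1/3)$ be a small number to be fixed, on which the constants below do not depend. Assume $\kappa\le\Delta_0^2$ and put $\sigma=\eta/\Delta_0\le\Delta_0$. By \eqref{tent} and \eqref{flat}, there are points $x'\in[-2-\Delta_0,-2]$ and $x\in[-2+\Delta_0,-2+2\Delta_0]$ where $E+|\beta-\gamma|\le C\sigma$. The main chords over them have ends within $C\sigma$ of $\beta_0$ and $\beta_0+1$.

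Let $y'$ be the upper end of the main chord over $x'$, and let $\Delta=x-x'\in[\Delta_0,3\Delta_0]$. Since $u(x',y')=0$, \eqref{comp} provides $y=y'+m\Delta+\tau$ with $0\le\tau\le\sigma$ and $u(x,y)\le C\Delta_0$. Let $\tilde\gamma$ be the lower end of the main chord over $x$, and write $y=\tilde\gamma+1-t$. Then $|t+m\Delta|\le C\sigma$, so $t\le C\Delta_0$. If $t>0$, Lemma \ref{L1}(iii) with $s=t$ gives
\[
1-C\Delta_0\le C\left(t^{p'}+\frac\sigma t\right).
\]
Fixing $\Delta_0$ small in terms of $p$, we get $t\le C\sigma$, which is also true if $t\le0$. Hence $-m\Delta\le C\sigma$ and $m\ge-C\eta/\Delta_0^2$.
\end{proof}

\section{Lower estimates for $n\ge2$}\label{sec4}

We first recall the level of a rank-one anisotropy, computed for $n=2$ in \cite[Proposition 5.1]{HHM}:
\begin{equation}\label{rank1}
\lambda_p^{H^e_{a,b}}(\Omega)=\lambda_*\left(\frac{a+b}{L_e(\Omega)}\right)^p.
\end{equation}
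The argument works in any dimension. By \cite[Theorem 1.1]{HHM}, the level of $H_{a,b}$ on an interval of length $\ell$ is $\lambda_*((a+b)/\ell)^p$. Using this on the lines parallel to $e$ gives ``$\ge$''. For ``$\le$'', surround a compact segment of $\Omega$ parallel to $e$ by a thin cylinder in $\Omega$, and test with products of an axial and a transversal function.

\begin{proof}[Proof of Theorem \ref{TA}]
By scaling, assume $L(\Omega)=1$ in (i) and (ii), and $\diam\Omega=1$ in (iii). In (i) and (iii), assume $[H]=1$ and choose $[-be,ae]\subset K_H$ with $a\ge b\ge0$ and $a+b=1$. In (ii), assume $\|H\|=1$, choose a unit vector $e\in K_H$, and put $a=1$, $b=0$. In all cases $K_H$ lies in the closed unit ball. So any $z\in K_H$ can be written as
\[
z=\eps e'+me,\qquad e'\in\s^{n-1},\ e'\perp e,\ 0\le\eps\le1,\ |m|\le1.
\]

Suppose $\eps>0$. For $\varphi\in C_c^\infty(\Omega)$ and $P$ orthogonal to $e$ and $e'$, consider
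\[
v_1(x,y)=\varphi(P+\eps xe'+ye),\qquad v_2(x,y)=-\varphi(P-\eps xe'-ye).
\]
Their positive parts account for $\varphi^+$ and $\varphi^-$ on this plane. Since $ae$, $-be$ and $z$ belong to $K_H$, we have $G(\nabla v_i)\le H(\nabla\varphi)$ at corresponding points. By Fubini's theorem, if
\begin{equation}\label{contra}
\lambda_p^H(\Omega)<\lambda_*+\eta,
\end{equation}
then one such function $v$ has ${\cal O}\ne\emptyset$ and satisfies \eqref{almost}. The increments along any segment in ${\cal O}$ satisfy
\begin{equation}\label{incr}
\eps^2(\Delta x)^2+(\Delta y)^2\le1.
\end{equation}
In case (iii), \eqref{incr} holds for any two points of $\overline{\cal O}$. Thus \eqref{contra} allows us to use Proposition \ref{P1} whenever $R\ge1$ and $0<\eta\le\kappa R^{1-2p}$. Below, $\kappa'\in(0,\kappa]$ is small in terms of $p$.

\smallskip
(i) Let $z$ be a point of $K_H$ farthest from the line $\R e$. Comparing $K_H$ with its projection on that line gives $\omega(H)\le\eps$. If $\eps=0$, use $H\ge H^e_{a,b}$ and \eqref{rank1}. Otherwise take
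\[
R=\eps^{-1/p},\qquad\eta=\kappa'R^{1-2p}=\kappa'\eps^{2-1/p}.
\]
Then $R\eta=\kappa't$, where $t=\eps^2R^2\in(0,1]$. Under \eqref{contra}, Proposition \ref{P1}(i) and \eqref{incr} give $(1-C\kappa't)^2(1+t)\le1$. This is false for small $\kappa'$. Hence
\begin{equation}\label{gain}
\lambda_p^H(\Omega)\ge\lambda_*+\kappa'\eps^{2-1/p},
\end{equation}
which proves (i). The derivation of \eqref{gain} is valid for any $z\in K_H$, and also under the normalization of (ii).

\smallskip
(ii) Let $z$ be a point of $K_H$ farthest from $[0,e]$. Then $\omega_+(H)\le\eps+m^-$. In view of \eqref{gain} and $m^-\le1$, it remains to prove $\lambda_p^H(\Omega)\ge\lambda_*+c|m|$ when $m<0$. If $\eps=0$, then $H\ge H^e_{1,|m|}$ and \eqref{rank1} applies. If $\eps>0$, take $R=1$ and $\eta=\kappa'|m|$. Under \eqref{contra}, Proposition \ref{P1}(iii) gives $|m|\le C\kappa'|m|$, which is false for small $\kappa'$.

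\smallskip
(iii) Choose $z$ as in (i); again we may assume $\eps>0$. Take
\[
R=\eps^{-\frac{2}{2p+1}},\qquad\eta=\kappa'R^{1-2p}=\kappa'\eps^2R^2=\kappa'\eps^{\frac{4p-2}{2p+1}}.
\]
Under \eqref{contra}, Proposition \ref{P1}(ii) provides two chords. The upper end of one of them lies at least $1-C\eta$ above the lower end of the other. Then \eqref{incr} gives $\eta/\kappa'+(1-C\eta)^2\le1$, which is false for small $\kappa'$.
\end{proof}

\section{Optimality of the lower exponents}\label{sec5}

Let $H_\eps$ be as in Theorem \ref{TB}, with $0<\eps\le1/2$. It depends only on $(\xi_1,\xi_2)$, and we begin with test functions in the plane.

\begin{lema}\label{L2}
Let $b>0$, let $I$ be an open interval of length $\delta$, and let $\gamma:I\to[0,1/2]$ be Lipschitz with $|\gamma'|\le1/(4\eps)$. Then $V=\{(x,y):x\in I,\ \gamma(x)<y<1\}$ satisfies
\[
\lambda_p^{H_\eps}(V)\le\lambda_*+\frac C\delta\int_I\gamma+C\left(\frac\eps\delta\right)^{2p-1}.
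\]
\end{lema}

\begin{proof}
Assume $I=(0,\delta)$. Let $W(t)=S(t/a)$ on $[0,a]$ and $W(t)=S((1-t)/b)$ on $[a,1]$; this is the extremizer found in \cite{HHM}. We have
\[
\int_0^1H_{a,b}(W')^p=\lambda_*\int_0^1W^p=\lambda_*\int_0^1S^p.
\]
Since $S'(t)^{p-1}=\lambda_*\int_t^1S^{p-1}\ge c(1-t)$, the set $\{|W'|<\sigma\}$ has measure at most $C\sigma^{p-1}$ for every $\sigma>0$. Define $u\in W_0^{1,p}(V)$ by
\[
u(x,y)=\phi(x)W(t),\qquad\phi(x)=\sin^2\frac{\pi x}{\delta},\qquad t=\frac{y-\gamma(x)}{1-\gamma(x)}.
\]
Then $u_x=\phi'W-(1-t)\gamma'u_y$, so $\eps|u_x|\le\eps|\phi'|+|u_y|/4$. Where $|u_y|\ge4\eps|\phi'|$, it follows that $H_\eps(\nabla u)=H_{a,b}(u_y)$. Elsewhere, $H_\eps(\nabla u)\le4\eps|\phi'|$ and $|W'(t)|<4\eps|\phi'|/\phi$. Thus for almost every $x$,
\[
\int H_\eps^p(\nabla u)\,dy\le\frac{\lambda_*}{(1-\gamma)^p}\int u^p\,dy+C\eps^{2p-1}|\phi'|^{2p-1}\phi^{1-p}.
\]
As $|\phi'|\le2\pi\sqrt\phi/\delta$, the last term is at most $C(\eps/\delta)^{2p-1}$. Integrate in $x$ and divide by $\iint u^p\ge c\delta$.
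\end{proof}

In a rectangle, tilted segments are longer than vertical ones. We block them by short slits. Let $\Omega'$ be the rectangle $(0,1/16)\times(0,1)$ with the following sets removed:
\begin{itemize}
\item the \emph{walls} $\{2^{-k}\}\times\{y:|y-1/2|\ge2^{-k}\}$, for integers $k\ge5$;
\item the \emph{slits of generation $j$}, for integers $j\ge3$, namely $\{x\}\times[0,3\cdot4^{-j}]$ with $x\in8^{-j}\mathbb Z$ and $x\ge2^{-j-3}$.
\end{itemize}
These sets form a locally finite family in the open rectangle, so $\Omega'$ is open. Each point of $\Omega'$ is joined vertically, within $\Omega'$, to the segment $(0,1/16)\times\{1/2\}\subset\Omega'$. So $\Omega'$ is a domain.

\begin{lema}\label{L3}
We have $L(\Omega')=1$.
\end{lema}

\begin{proof}
Vertical lines with irrational abscissa give $L(\Omega')\ge1$. Suppose a compact segment in $\Omega'$ has length greater than $1$. Let $[x_-,x_+]$ be its projection on the $x$-axis, let $\ell$ be its height, and put $\vartheta=(x_+-x_-)/\ell$. Then $9/10<\ell<1$ and $0<\vartheta<1/8$.

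Passing through the gaps of two consecutive walls would force $\vartheta\ge1/3$. Hence $x_+<4x_-$, and so $\vartheta<4x_-$. Choose $j\ge3$ with $2^{-j-1}<\vartheta\le2^{-j}$. Then $x_->2^{-j-3}$.

Since $\ell>(1+\vartheta^2)^{-1/2}\ge1-\vartheta^2/2$, the lower end of the segment has ordinate less than $4^{-j}$. The piece of height $2\cdot4^{-j}$ starting at that end has horizontal extent greater than $8^{-j}$. It therefore meets a slit of generation $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TB}]
The set $K_{H_\eps}$ is a rhombus whose diagonals are $[-be_2,ae_2]$ and a segment of length $2\eps$. Hence $[H_\eps]=1$ and $\omega(H_\eps)\le\eps$. Every element of $\mathscr H_1$ vanishes at some pair of unit vectors $\pm\xi$ in the $(\xi_1,\xi_2)$-plane, while $H_\eps(\xi)+H_\eps(-\xi)\ge\eps$. So $\omega(H_\eps)\ge\eps/2$.

Let $\Omega_0=\Omega'$ if $n=2$, and otherwise let
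\[
\Omega_0=\{(z,w)\in\Omega'\times\R^{n-2}:\ |w|<\dist(z,\partial\Omega')\}.
\]
A segment in $\Omega_0$ from $(z,w)$ to $(z',w')$ projects onto $[z,z']\subset\Omega'$. The latter can be prolonged within $\Omega'$ by $|w|$ and $|w'|$ at its two ends. By Lemma \ref{L3}, $|z-z'|+|w|+|w'|\le1$, and so $L(\Omega_0)=1$. Multiplying planar test functions by a function of $w$ with small support gives $\lambda_p^{H_\eps}(\Omega_0)\le\lambda_p^{H_\eps}(\Omega')$. In the same way the ball reduces to a disc. Hence it suffices to prove the two estimates for $n=2$.

Assume first $b>0$. Let $\delta=2^{-k}\le1/64$ and $I=(\delta,2\delta)$. There is no wall over $I$. A slit of generation $j$ can stand over $I$ only if $2^{-j}<16\delta$, and there are at most $2\delta\,8^j$ such slits. Let $\gamma$ be the supremum, over all slits standing over $I$, of the functions
\[
\left(3\cdot4^{-j}-\frac{|x-\bar x|}{4\eps}\right)^+,
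\]
where $\bar x$ is the abscissa of the slit and $j$ its generation. The set $V$ of Lemma \ref{L2} lies in $\Omega'$, and
\[
\frac1\delta\int_I\gamma\le C\eps\sum_{2^{-j}<16\delta}8^j\,16^{-j}\le C\eps\delta.
\]
Thus $\lambda_p^{H_\eps}(\Omega')\le\lambda_*+C\eps\delta+C(\eps/\delta)^{2p-1}$. Choosing $\delta$ within a factor $2$ of $\eps^{1-1/p}$ gives the first estimate.

A disc of diameter $1$ contains a rectangle with sides $\delta$ and $1-\delta^2$. Lemma \ref{L2} with $\gamma\equiv\delta^2$ and $\delta=\eps^{(2p-1)/(2p+1)}$ gives the second estimate.

Now let $H_\eps^0$ be the anisotropy corresponding to $(a,b)=(1,0)$. For $b>0$ we have $aH_\eps^0\le H_\eps$, so $\lambda_p^{H_\eps^0}\le a^{-p}\lambda_p^{H_\eps}$. The constants above do not depend on $b$, and letting $b\to0$ proves both estimates for $H_\eps^0$.

The estimates show that the exponents in Theorem \ref{TA}(i) and (iii) are optimal. Since $\|H_\eps^0\|=1$ and $\omega_+(H_\eps^0)\ge\omega(H_\eps^0)\ge\eps/2$, the exponent in (ii) is optimal too.
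\end{proof}

\section{Anisotropic spectral optimization for $n\ge2$}\label{sec6}

The rigidity proof in \cite{HHM} rests on the observation that the gradient image of the principal eigenfunction contains a ball. We make this quantitative by the Alexandrov-Bakelman-Pucci method (see \cite[Section 9.1]{GT}). The resulting constant is stable under approximation of the domain from inside, which removes the Wiener condition.

\begin{proof}[Proof of Theorem \ref{TC}]
Assume first that $\partial\Omega$ is smooth. Write $\lambda=\lambda_{1,p}(\Omega)$, and let $\varphi$ be the positive eigenfunction with $\max\varphi=\varphi(\bar x)=1$. Then $\varphi\in C^1(\overline\Omega)$ by \cite{Li}. By standard elliptic regularity, $\varphi$ is smooth in $\Omega$ wherever $\nabla\varphi\ne0$. Let
\[
\Gamma=\{x\in\Omega:\ \nabla\varphi(x)\ne0,\ D^2\varphi(x)\le0\}.
\]
If $0<|\xi|<1/\diam\Omega$, the function $\varphi(x)-\xi\cdot(x-\bar x)$ equals $1$ at $\bar x$ and is less than $1$ on $\partial\Omega$. It has an interior maximum, so $\xi\in\nabla\varphi(\Gamma)$.

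On $\Gamma$ the eigenvalue equation reads
\[
-|\nabla\varphi|^{p-2}\,{\rm tr}({\cal A}\,D^2\varphi)=\lambda\varphi^{p-1},\qquad{\cal A}={\rm Id}+(p-2)\frac{\nabla\varphi\otimes\nabla\varphi}{|\nabla\varphi|^2}.
\]
The matrix ${\cal A}$ is positive definite with determinant $p-1$. The arithmetic-geometric mean inequality gives
\[
(p-1)|\nabla\varphi|^{n(p-2)}|\det D^2\varphi|\le(\lambda/n)^n\quad\text{on }\Gamma.
\]
Let $F(\xi)=|\xi|^p-H^p(\xi)\ge0$. By the area formula and polar coordinates,
\begin{align*}
\int_\Omega F(\nabla\varphi)\,dx&\ge(p-1)\left(\frac n\lambda\right)^n\int_{\{|\xi|<1/\diam\Omega\}}F(\xi)\,|\xi|^{n(p-2)}\,d\xi\\
&=|\Omega|\,A(\Omega)\int_{\s^{n-1}}F\,d{\cal H}^{n-1}.
\end{align*}
Since $\int\varphi^p\le|\Omega|$, testing $\lambda_p^H(\Omega)$ with $\varphi$ proves the first inequality.

For a general bounded domain, take smooth domains $\Omega_j$ increasing to $\Omega$. Then $\lambda_p^H(\Omega)\le\lambda_p^H(\Omega_j)$, $\lambda_{1,p}(\Omega_j)\to\lambda_{1,p}(\Omega)$ and $A(\Omega_j)\to A(\Omega)$. So the inequality passes to the limit.

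For the second inequality, let $\delta=\|H-|\cdot|\|>0$. Choose $e\in\s^{n-1}$ and $\vartheta_0\in(0,\pi/2]$ with $H(e)=1-\delta=\cos\vartheta_0$. A unit vector $\xi$ at angle $\vartheta\le\vartheta_0/2$ from $e$ can be written as
\[
\xi=\frac{\sin(\vartheta_0-\vartheta)\,e+\sin\vartheta\;\xi_0}{\sin\vartheta_0},\qquad|\xi_0|=1.
\]
By sublinearity, $H(\xi)\le\cos(\vartheta_0-\vartheta)\le\cos(\vartheta_0/2)\le1-\delta/4$. Thus $1-H^p\ge\delta/4$ on a cap of measure at least $c_n\delta^{(n-1)/2}$, as required.

For optimality, let $B$ be the unit ball, and let $H$ be the norm with $K_H=\overline B\cap\{|z_n|\le1-\delta\}$. Then $\|H\|=1$, $\|H-|\cdot|\|=\delta$ and $|B\setminus K_H|\le C_n\delta^{(n+1)/2}$. The anisotropic Faber-Krahn inequality \cite{AFLT,BFK} states that, for a norm $H$ and a bounded domain $\Omega$,
\[
\lambda_p^H(\Omega)\ge\lambda_{1,p}(B)\left(\frac{|K_H|}{|\Omega|}\right)^{p/n}.
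\]
(It passes from smooth norms to all norms by uniform approximation.) Taking $\Omega=B$, we get $\lambda_{1,p}(B)-\lambda_p^H(B)\le C_{n,p}\,\delta^{(n+1)/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CD}]
The assertions on the upper estimate follow from Theorem \ref{TC}. Theorem \ref{TA}(ii) gives $\Lambda^{\min}(\Omega)\ge\lambda_*L(\Omega)^{-p}$, and \eqref{rank1} with $(a,b)=(1,0)$ gives the reverse inequality. By Theorem \ref{TA}(ii) again, a lower extremizer has $\omega_+(H)=0$, so it is a positive multiple of some $H^e_{1,0}$. By \eqref{rank1}, such a multiple is extremal exactly when $L_e(\Omega)=L(\Omega)$.

Finally, for an asymmetric norm of class $C^1$ away from the origin, the direct method shows that the level is an eigenvalue. These norms are dense in $\mathscr H$ and include the Euclidean one. The map $H\mapsto\lambda_p^H(\Omega)$ is upper semicontinuous, being an infimum of continuous functions. Hence neither constant changes when the class is restricted as in the statement.
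\end{proof}

\end{document}
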